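# MOMENTUM IMPROVES CONFIDENCE: THE EXACT HIGH-PROBABILITY RATE OF ADAM UNDER BOUNDED VARIANCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam's reliability under rare, large gradients is usually credited to its second moment. With a fixed first moment coefficient and bounded noise variance, Anonymous (2026) bounds the average squared gradient by $\mathcal O(\sqrt{\log(1/\delta)/T})$ with probability $1-\delta$. We ask whether momentum can improve this guarantee, and we determine the answer up to constants. For a fixed offset, the best guarantee over all constant choices of the learning rate, $\beta_1$, and $\beta_2$ has order
$$\min\left\{1,\ \frac1{\sqrt T}\left(1+\frac{\log(1/\delta)}{\sqrt{\log(T/\delta)}}\right)\right\}.$$
Confidence therefore costs only a constant factor down to $\delta=\exp(-\sqrt{\log T})$. The gain requires a first moment memory much longer than the second moment memory: every tuning in the usual region $\beta_1^2\le\beta_2$ pays the full factor $\sqrt{\log(1/\delta)}$. We also find the exact rate under every intermediate bound on the ratio of the two memories. Outside the usual region, normalization no longer bounds the steps, but it still shrinks each outlier by a small power. This shrinkage and a queueing description of large denominators give the upper bound. One-dimensional convex examples give the matching lower bound.

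## 1 Introduction

A high-probability bound describes what one run of a stochastic method delivers. For smooth nonconvex objectives and noise of bounded variance, the benchmark for the average squared gradient after $T$ steps is $T^{-1/2}$ (Ghadimi & Lan, 2013). The remaining issue is how much this accuracy deteriorates when the run may fail only with probability $\delta$.

For Adam (Kingma & Ba, 2015), recent progress on this issue has come from the second moment. Jin et al. (2026a) take $1-\beta_2=1/T$ and obtain a confidence factor $\delta^{-1/2}$, up to logarithms. Anonymous (2026) shortens the memory to about $\sqrt{T/\log(1/\delta)}$ and reduces the factor to $\sqrt{\log(1/\delta)}$.

In both analyses $\beta_1$ is fixed, and momentum contributes only error terms. Jin et al. (2026a) remark that no improvement in confidence has been traced to the first moment. There is also a reason to expect harm from long momentum. The standard pathwise bound on Adam's step requires $\beta_1^2<\beta_2$. Beyond that boundary, the numerator remembers an outlier after the denominator has forgotten it. We ask:

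*Can Adam's first moment improve its confidence, and what is the best rate when all three parameters are tuned together?*

Momentum does improve confidence, and the whole improvement lies beyond that boundary.

The main obstacle is that updates in this region are unbounded, so exponential martingale bounds for the objective are unavailable. We show that the denominator still replaces an outlier by a power of it slightly below one. This supplies slightly more than two moments. Averaging over about $\sqrt T$ momentum windows turns the small surplus into a small failure probability. A separate argument controls the gradients accumulated while denominators are large, without a union bound over time.

**Contribution.** Write $\Lambda=\log(1/\delta)$. Among tunings with $1-\beta_2\le\theta(1-\beta_1)$, where $1\le\theta\le\infty$, we prove that the optimal guarantee has order
$$\min\left\{1,\ \frac1{\sqrt T}\left(1+\sqrt{\frac{\Lambda}{\theta}}+\frac{\Lambda}{\sqrt{\Lambda+\log T}}\right)\right\}.\tag{1}$$
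For $\theta=\infty$ this improves the order of the previous bound throughout $1\ll\Lambda\ll\log T$. It also shows that the rate of Anonymous (2026) is optimal for fixed $\beta_1$, for $\beta_1^2\le\beta_2$, and for polynomially small $\delta$.

## 2 Preliminaries

We minimize a differentiable $f:\mathbb R^d\to\mathbb R$ from a deterministic point $x_0$. The history before query $t$ is $\mathscr F_{t-1}$ and includes any state of the oracle. The iterate $x_t$ is $\mathscr F_{t-1}$-measurable, and the sample $g_t$ is $\mathscr F_t$-measurable. Norms are Euclidean.

### 2.1 Adaptive moment estimation (Adam)

We study the recursion of Jin et al. (2026a) and Anonymous (2026).

**Algorithm 1 (Adam).** Choose $\gamma>0$ and $\beta_1,\beta_2\in[0,1)$. Starting from $M_{-1}=0$ and $V_{-1}=v\mathbf 1$, compute coordinatewise
$$M_t=\beta_1M_{t-1}+(1-\beta_1)g_t,\qquad V_t=\beta_2V_{t-1}+(1-\beta_2)g_t^{2},\qquad x_{t+1}=x_t-\gamma\frac{M_t}{\sqrt{V_t}+\epsilon}.$$

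A *tuning* is a triple $(\gamma,\beta_1,\beta_2)$. It may depend on $T$, $\delta$, and the problem parameters, and it is constant during the run. We abbreviate
$$a=1-\beta_1,\qquad b=1-\beta_2 .$$
The two memories have lengths $1/a$ and $1/b$. The condition $\beta_1^2\le\beta_2$ implies $b\le2a$.

### 2.2 Technical assumptions

The dimension and the positive numbers $L,\Delta,\sigma,v,\epsilon$ are fixed. An *instance* is an objective, initial point, and oracle satisfying the three assumptions of Anonymous (2026).

**Assumption 1 (Lower bound).** $f\ge f_\star$ and $f(x_0)-f_\star\le\Delta$.

**Assumption 2 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 3 (Conditional variance).** $\mathbb E[g_t\mid\mathscr F_{t-1}]=\nabla f(x_t)$ and $\mathbb E[\|g_t-\nabla f(x_t)\|^2\mid\mathscr F_{t-1}]\le\sigma^2$.

**Performance criterion.** Put $\mathcal G_T=T^{-1}\sum_{t<T}\|\nabla f(x_t)\|^2$. The guarantee of a tuning is
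$$\mathcal Q=\inf\{z:\ \mathbb P(\mathcal G_T>z)\le\delta\text{ for every instance}\}.$$
Let $\mathcal Q_\theta(T,\delta)$ be the infimum of $\mathcal Q$ over tunings with $b\le\theta a$. The value $\theta=\infty$ imposes no restriction.

## 3 Main results

### 3.1 Separating the two memories

Three effects explain (1). The discussion in this subsection is heuristic.

**Drift.** Correlation between numerator and denominator biases the update. The worst squared bias has order $\min\{a,b\}$, so either memory can suppress it.

**Stalls.** With probability $\delta$, an outlier keeps the denominator large for about $\Lambda/b$ steps while the gradient is large. This costs $\Lambda/(bT)$.

For fixed $\beta_1$, the single parameter $b$ must control both effects, and $b+\Lambda/(bT)$ is at least $\sqrt{\Lambda/T}$. Taking $a\ll b$ assigns the drift to momentum and lets the denominator recover sooner.

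**Late release.** When $a\ll b$, some of an outlier's momentum survives the stall. An outlier of size $A$ then moves the iterate by about $\gamma A(\sqrt bA)^{-2a/b}$. At confidence $\delta$, the largest relevant size is $\sqrt{T/\delta}$. With $\gamma$ and $b$ near $T^{-1/2}$, its displacement stays bounded only while $b/a\lesssim1+\log T/\Lambda$. This limits the separation.

### 3.2 Convergence rate with long momentum

**Proposition 1 (Two failure modes).** *There are $c_\gamma,C>0$, depending only on $L,\Delta,\sigma,v,\epsilon$, with the following property. Let $0<\rho\le1/2$ and $1\le r\le\rho\sqrt T/2$, and choose*
$$1-\beta_1=\frac r{\sqrt T},\qquad1-\beta_2=\frac r{\rho\sqrt T},\qquad\gamma=\frac{c_\gamma}{d^{\rho}\,r\sqrt T}.\tag2$$
*Then every instance satisfies*
$$\mathbb P\left(\mathcal G_T>\frac{Cd^\rho r}{\sqrt T}\right)\le\max\left\{T^{-\rho/6},\ e^{-r^2/\rho}\right\}.$$

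The first probability accounts for late release and the second for stalls. Lowering $\rho=a/b$ increases the first and decreases the second.

### 3.3 The optimal rate over all tunings

**Theorem 1 (Exact confidence dependence).** *There are $c,C,\delta_0>0$, independent of $T,\delta,\theta$, such that for all $T\ge1$, $0<\delta\le\delta_0$, and $\theta\in[1,\infty]$, the value $\mathcal Q_\theta(T,\delta)$ lies between $c$ and $C$ times the expression (1). The lower bound uses only convex objectives of one variable.*

One can instead fix the accuracy at the benchmark order and ask how rarely Adam fails.

**Corollary 1 (Best failure probability).** *Fix a sufficiently large $K$. As $T\to\infty$,*
$$\inf_{\text{tunings}}\ \sup_{\text{instances}}\ \mathbb P\left(\mathcal G_T>K/\sqrt T\right)=\exp\left(-\Theta(\sqrt{\log T})\right).$$
*The upper bound is attained by (2) with $r=1$ and $\rho=\sqrt{6/\log T}$, a rule that involves no confidence parameter. If $b/a$ is required to stay bounded, the same infimum stays bounded away from zero.*

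### 3.4 Comparison of confidence dependence

The table lists the factor multiplying $T^{-1/2}$, for $\Lambda\le T$.

| Tuning | Factor | Upper bound | Lower bound |
|---|---|---|---|
| $\beta_1=0$, $b=1/T$ | $\delta^{-1/2}$, up to logarithms | Jin et al. (2026a) | Jin et al. (2026b) |
| Best with fixed $\beta_1$, or with $\beta_1^2\le\beta_2$ | $\sqrt\Lambda$ | Anonymous (2026) | Theorem 1 |
| Best overall | $1+\Lambda/\sqrt{\Lambda+\log T}$ | Theorem 1 | Theorem 1 |

The last two rows differ most at $\Lambda=\sqrt{\log T}$, by a factor of order $(\log T)^{1/4}$. The constant of Anonymous (2026) is also linear in $d$, whereas the factor $d^\rho$ tends to one under the rule in Corollary 1.

The optimal second moment memory is essentially unique. If $\sqrt{\log T}\le\Lambda=o(\log T)$, Proposition B.1 shows that every tuning of optimal order has $b\asymp\sqrt{\log T/T}$ and $a=o(b)$.

## 4 Proof sketch

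**Step 1 (Pathwise descent).** We regard $M_t$ as an estimate of the current gradient. Its lag is absorbed by the descent term. What remains is the noise in $M_t$, squared and divided by Adam's denominator (Lemma B.1).

**Step 2 (Power shrinkage).** A sample of age $k$ has weight $a\beta_1^k$ in the numerator and weight $\sqrt b\beta_2^{k/2}$ in the denominator. We use only the $\rho$th power of the latter. The combined weight still decays at a rate of order $a$, and the sample now appears with exponent $1-\rho$. The noise term thus has $2+2\rho$ moments, and its sum concentrates outside probability $T^{-\rho/6}$ (Lemma B.2).

**Step 3 (A queue for large denominators).** The logarithm of the accumulator is dominated by a queue with service rate $b$. Divide time into blocks of length of order $r\sqrt T$. An overload spanning $k$ blocks has conditional probability at most $e^{-24kr^2/\rho}$ (Lemma B.3).

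**Step 4 (Ordinary gradients).** Apart from noise, the gradient at most doubles over a block. The overload probability beats this growth. The surplus moment from Step 2 controls the noise entering during an overload, although the two are dependent. This proves Proposition 1.

**Step 5 (Matching lower bound).** Suppose a tuning guarantees $T\mathcal G_T<S$ with $S\ll\sqrt{T\Lambda}$. After excluding extreme learning rates and undamped oscillation, we realize the three effects of Section 3.1. Drift forces $\min\{a,b\}\lesssim S/T$. Late release then forces $b\lesssim S(\Lambda+\log T)/(T\Lambda)$. Stalls force $b\gtrsim\Lambda/S$. Together with $S\gtrsim\sqrt T$, these inequalities give (1).

## 5 Related work

The closest work is Anonymous (2026). We take from it the setting, the localization by objective height, and the observation that a large accumulator persists for a logarithmic number of memory lengths. Its proof uses bounded steps and does not cover (2). Among lower bounds, Jin et al. (2026b) treat $\beta_1=0$ and $\beta_2=1-1/T$. Kim (2026) shows that outliers of size $b^{-1/2}$ slow Adam on a smoothed ramp, and our examples use both of these ingredients. To our knowledge, neither a confidence gain from Adam's first moment nor the optimal confidence over all its tunings was previously established. Appendix A gives further references.

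## 6 Conclusion

Under bounded variance, momentum improves Adam's confidence, and (1) gives the size of the improvement. A vanishing failure probability at accuracy $\mathcal O(T^{-1/2})$ is possible only if the first moment memory becomes arbitrarily longer than the second.

The gain is logarithmic, and we have not optimized constants. The lower bound concerns Algorithm 1 with constant parameters and a fixed offset. One of its oracles keeps one bit of state, as Assumption 3 allows. The optimal rate for independent, identically distributed additive noise is not determined here.

## Reproducibility statement

Appendix B proves every new statement and lists the quoted results in Section B.2. The theorem of Anonymous (2026) is used only for the upper bound in Theorem 1, in the range where its rate already matches (1).

## References

Anonymous. Adam under bounded variance: Polylogarithmic confidence without clipping. Submitted to ICLR 2027, 2026.

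S. Chezhegov et al. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. *ICML*, 2025.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem: Characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 23(4), 2013.

Z. Guo, Y. Xu, W. Yin, R. Jin, and T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459, 2021.

R. Jin, Y. Liang, and S. Zou. Why Adam can beat SGD: Second-moment normalization yields sharper tails. arXiv:2603.03099, 2026a.

R. Jin, D. Cheng, L. Chen, J. Luo, H. Zhou, and Y. Zhang. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787, 2026b.

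J. Kim. Second-moment memory in coordinatewise Adam. arXiv:2608.15824, 2026.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

H. Li, A. Rakhlin, and A. Jadbabaie. Convergence of Adam under relaxed assumptions. *NeurIPS*, 2023.

D. V. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*, 48, 1952.

Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.

T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tailed noise. *NeurIPS*, 2023.

Y. Pang. The convergence behavior of Adam under heavy-tailed noise. arXiv:2607.27383, 2026.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22(4), 1994.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

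B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36(1), 1965.

## A Extended related work

### A.1 Momentum as a gradient estimator

Splitting the momentum error into lag and averaged noise is standard (Cutkosky & Mehta, 2020). Guo et al. (2021) and Li et al. (2023) apply it to Adam with $\beta_1$ near one, assuming respectively a bounded preconditioner and bounded or sub-Gaussian noise. Lemma B.1 follows this approach. We keep the denominator in the noise term, which makes bounded variance sufficient.

### A.2 Normalization bias and heavy tails

Asymmetric noise can drive Adam in the wrong direction (Reddi et al., 2018; Dereich et al., 2025). Lemma B.5 combines such noise with a variance that depends on the sign of the last outlier, so the bias persists under long momentum. Clipping gives logarithmic confidence for modified algorithms (Nguyen et al., 2023; Chezhegov et al., 2025). Liu (2026) and Pang (2026) analyze Adam under heavy tails with relaxed stationarity criteria.

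## B Proofs of Lemmas and Theorems

### B.1 Proof framework

Section B.3 proves Proposition 1. Section B.4 proves the necessary conditions stated in Proposition B.1. Section B.5 combines the two. Throughout, write
$$h_t=\nabla f(x_t),\qquad\xi_t=g_t-h_t,\qquad D_t=\sqrt{V_t}+\epsilon,$$
$$M_t=\bar h_t+N_t,\qquad\bar h_t=a\sum_{s=0}^t\beta_1^{t-s}h_s,\qquad N_t=a\sum_{s=0}^t\beta_1^{t-s}\xi_s .$$
In Sections B.3 and B.4, positive constants $c,C$ depend only on $L,\Delta,\sigma,v,\epsilon$ and may change between occurrences. We use the standard inequality $\|\nabla f\|^2\le2L(f-f_\star)$.

### B.2 Formal statements

We quote three results.

**(F1)** (Burkholder–Rosenthal; Pinelis, 1994.) For martingale differences $X_s$ in a Hilbert space and $2\le p\le3$, with an absolute constant $C$,
$$\mathbb E\max_t\Big\|\sum_{s\le t}X_s\Big\|^p\le C\,\mathbb E\Big(\sum_s\mathbb E[\|X_s\|^2\mid\mathscr F_{s-1}]\Big)^{p/2}+C\sum_s\mathbb E\|X_s\|^p .$$

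**(F2)** (von Bahr & Esseen, 1965.) For real martingale differences and $1\le u\le2$, $\mathbb E|\sum_sX_s|^u\le2\sum_s\mathbb E|X_s|^u$.

**(F3)** (Anonymous, 2026, Theorem B.2, with $\beta_1=0$.) For every $T\ge1$ and $0<\delta<1$, some tuning with $\beta_1=0$ has $\mathcal Q\le C'\min\{1,\sqrt{\log(128d/\delta)/T}\}$, where $C'$ is independent of $T,\delta$.

We also use the Paley–Zygmund inequality: if $\mathbb EX>0$ and $0<\eta<1$, then $\mathbb P(X\ge\eta\mathbb EX)\ge(1-\eta)^2(\mathbb EX)^2/\mathbb EX^2$.

Call $S$ *admissible* for a tuning if $\mathbb P(T\mathcal G_T\ge S)\le\delta$ on every instance. Every $S>T\mathcal Q$ is admissible.

**Proposition B.1 (Necessary conditions).** *There are $c_0,\delta_0,c,C>0$, depending only on $L,\Delta,\sigma,v,\epsilon$, such that the following holds. If $\delta\le\delta_0$ and $S\le c_0\min\{T,\sqrt{T\Lambda}\}$ is admissible for a tuning, then*
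$$S\ge c\sqrt T,\qquad\min\{a,b\}\le\frac{CS}T,\qquad\frac{c\Lambda}S\le b\le\frac{CS(\Lambda+\log T)}{T\Lambda}.\tag{B.1}$$

### B.3 Upper bound with long momentum

Use the tuning (2), so $a=\rho b$ and $b\le1/2$. Set
$$q=2+\rho,\qquad\lambda=r^2/\rho\ge2,\qquad\ell=\lceil192r\sqrt T\rceil,\qquad J=\lceil T/\ell\rceil,\qquad T'=J\ell .$$
Then
$$T\le T'\le50T,\qquad a\ell\ge192,\qquad b\ell\ge192\lambda,\qquad aT\le\ell .$$
For the analysis, continue the run with $\xi_t=0$ for $t\ge T$. Take $c_\gamma\le\epsilon/(4L)$, so that $L\gamma/\epsilon\le a/4$. The constants in Lemmas B.1 to B.3 do not depend on $c_\gamma$.

#### B.3.1 Descent and power shrinkage

**Lemma B.1 (Pathwise descent).** *For every $n\ge0$,*
$$f(x_n)-f_\star+\frac\gamma2\sum_{t<n}\Big\|\frac{h_t}{\sqrt{D_t}}\Big\|^2\le2\Delta+\gamma\sum_{t<n}\Big\|\frac{N_t}{\sqrt{D_t}}\Big\|^2 .$$

*Proof.* The lag $e_t=h_t-\bar h_t$ equals $\beta_1^{t+1}h_0+\sum_{s=1}^t\beta_1^{t-s+1}(h_s-h_{s-1})$. Young's convolution inequality gives
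$$\sum_{t<n}\|e_t\|^2\le\frac{4L\Delta}a+\frac{2L^2}{a^2}\sum_{t<n}\|x_{t+1}-x_t\|^2 .$$
In each coordinate, $2h_tM_t=h_t^2+M_t^2-(N_t-e_t)^2$. Smoothness and $D_t\ge\epsilon$ therefore imply
$$f(x_{t+1})-f(x_t)\le-\frac\gamma2\Big\|\frac{h_t}{\sqrt{D_t}}\Big\|^2+\gamma\Big\|\frac{N_t}{\sqrt{D_t}}\Big\|^2+\frac\gamma\epsilon\|e_t\|^2-\Big(\frac\epsilon{2\gamma}-\frac L2\Big)\|x_{t+1}-x_t\|^2 .$$
Sum over $t<n$ and use $L\gamma/\epsilon\le a/4$. The initial lag contributes at most $\Delta$. The squared steps have total coefficient at most $(\epsilon/\gamma)(-\frac12+\frac18+\frac18)<0$. ∎

**Lemma B.2 (Power shrinkage).** *There is a process $Y_t\ge1$ with two properties.*

*(i) If $\|h_s\|^2\le6L\Delta$ for all $s\le t$, then $\|N_t/\sqrt{D_t}\|\le Cd^{\rho/2}\sqrt a\,Y_t$.*

*(ii) With probability at least $1-\frac12T^{-\rho/6}$, we have $\sum_{t<T'}Y_t^q\le CT$.*

*Proof.* Call $\xi_s$ large if $\sqrt a\|\xi_s\|>1$. Let $Z_s=\sqrt a\|\xi_s\|$ in that case and $Z_s=0$ otherwise. Let $\eta_s$ be $\xi_s\mathbf 1\{Z_s=0\}$ minus its conditional mean. That mean has norm at most $\sigma^2\sqrt a$. Define
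$$Y_t=1+\Big\|\sqrt a\sum_{s\le t}\beta_1^{t-s}\eta_s\Big\|+\sum_{s\le t}e^{-a(t-s)/4}Z_s^{1-\rho}.$$

(i) Since $D_t\ge\epsilon$, the $\eta_s$ and the conditional means contribute at most $C\sqrt aY_t$. For a large sample,
$$\sqrt b\,\beta_2^{(t-s)/2}|\xi_{s,i}|\le\sqrt{V_{t,i}}+\sqrt{6L\Delta}\le CD_{t,i}.$$
Together with $\sqrt{D_{t,i}}\ge\epsilon^{1/2-\rho}D_{t,i}^\rho$ and $b\ge a$, this gives
$$\frac{a\beta_1^{t-s}|\xi_{s,i}|}{\sqrt{D_{t,i}}}\le C\sqrt a\,\big(\beta_1\beta_2^{-\rho/2}\big)^{t-s}\big(\sqrt a|\xi_{s,i}|\big)^{1-\rho}.$$
For $b\le1/2$ we have $-\log\beta_2\le2b\log2$, so $\beta_1\beta_2^{-\rho/2}\le e^{-a(1-\log2)}\le e^{-a/4}$. Hölder's inequality gives $\sum_i|\xi_{s,i}|^{2-2\rho}\le d^\rho\|\xi_s\|^{2-2\rho}$. Summing over large samples proves (i).

(ii) Cover $[0,T')$ by $J'=\lceil T'/m\rceil$ segments of length $m=\lceil1/a\rceil$. Then $1\le am\le2$, $J'\ge\sqrt T/2$, and $mJ'\le CT$. For segment $k$, put
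$$B_k=\max_{km\le t<(k+1)m}\Big\|\sqrt a\sum_{s=km}^t\eta_s\Big\|+\sum_{s=km}^{(k+1)m-1}Z_s^{1-\rho}.$$
Summation by parts shows that $Y_t\le1+C\sum_{k\le j}e^{-(j-k)/4}B_k$ in segment $j$. By Jensen's inequality,
$$\sum_{t<T'}Y_t^q\le Cm\Big(J'+\sum_kB_k^q\Big).\tag{B.2}$$

Let $p=2+2\rho$. The increments $\sqrt a\eta_s$ have norm at most $2$ and conditional second moment at most $a\sigma^2$. Also $(1-\rho)p\le2$ and $Z_s\notin(0,1]$. Hence the conditional moments of $Z_s^{1-\rho}$ of orders $1$, $2$, and $p$ are all at most $a\sigma^2$. Apply (F1) conditionally to both parts of $B_k$, centering the second. This yields $\mathbb E[B_k^p\mid\mathscr F_{km-1}]\le C$.

Now apply (F2) to $B_k^q-\mathbb E[B_k^q\mid\mathscr F_{km-1}]$ with $u=p/q\in[1+\rho/3,2]$. For $K\ge1$,
$$\mathbb P\Big(\sum_kB_k^q>(C+K)J'\Big)\le\frac{CJ'}{(KJ')^u}\le\frac CK\,T^{-\rho/6}.$$
Choose $K$ large and substitute in (B.2). ∎

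#### B.3.2 A queue for large denominators

Let $U_t=b\sum_{s\le t}\beta_2^{t-s}\|\xi_s\|^2$. Define a queue by the recursion of Lindley (1952):
$$\nu_t=\log\Big(1+\frac{b\|\xi_t\|^2}{8\sigma^2}\Big),\qquad w_t=(w_{t-1}+\nu_t-b)_+,\qquad w_{-1}=0 .$$
Time $t$ is *idle* if $w_t=0$ and *busy* otherwise. The block $I_j=[j\ell,(j+1)\ell)$ is *good* if at least half its times are idle, and *bad* otherwise.

For $0\le i\le j<J$, write $k=j-i+1$. Let $\mathcal A_{ij}$ be the event that the sum of $\nu_t$ over blocks $i,\dots,j$ is at least $kb\ell/4$. Set
$$R_i=\sum_{j\ge i}4^k\mathbf 1_{\mathcal A_{ij}},\qquad\Omega_u=\sum_{i\le u\le j}k4^k\mathbf 1_{\mathcal A_{ij}} .$$

**Lemma B.3 (Overloads).** *At idle times, $U_t\le16\sigma^2$. If block $j$ is bad, some $\mathcal A_{ij}$ occurs. Moreover,*
$$\mathbb E[R_i\mid\mathscr F_{i\ell-1}]\le e^{-\lambda}/32,\qquad\mathbb E\,\Omega_u^{q/\rho}\le e^{-\lambda}/4 .$$

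*Proof.* We have $U_t\le8\sigma^2e^{w_t+b}$ by induction, since
$$U_t\le8\sigma^2e^{w_{t-1}}+b\|\xi_t\|^2\le8\sigma^2e^{w_{t-1}+\nu_t}.$$
This gives the first claim.

Let block $j$ be bad. Let $s\ge-1$ be the last idle time before it, and let block $i$ contain $s+1$. Sum $w_t\le w_{t-1}+\nu_t-b\mathbf 1\{w_t>0\}$ from $s+1$ to the end of block $j$. This range contains at least $((k-2)_++\frac12)\ell\ge k\ell/4$ busy times, so $\mathcal A_{ij}$ occurs.

Since $\mathbb E[e^{\nu_t}\mid\mathscr F_{t-1}]\le e^{b/8}$, Markov's inequality gives
$$\mathbb P(\mathcal A_{ij}\mid\mathscr F_{i\ell-1})\le e^{-kb\ell/8}\le e^{-24k\lambda}.$$
Summing over $k$ proves the bound on $R_i$. At most $k$ intervals of $k$ blocks contain $u$. By Minkowski's inequality and $q\le3$,
$$\|\Omega_u\|_{L^{q/\rho}}\le\sum_{k\ge1}k^24^ke^{-8kr^2}\le e^{-r^2}.$$
Thus $\mathbb E\,\Omega_u^{q/\rho}\le e^{-2\lambda}\le e^{-\lambda}/4$. ∎

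#### B.3.3 Conversion to ordinary gradients

*Proof of Proposition 1.* Work on the event of Lemma B.2(ii), intersected with $\{\sum_u\Omega_u^{q/\rho}\le J\}$. By Lemma B.3, the latter event fails with probability at most $e^{-\lambda}/4$.

*Localization.* Suppose $f(x_t)-f_\star\le3\Delta$ for all $t<n$, where $n\le T'$. Lemma B.2 bounds the noise sum in Lemma B.1 by $C\gamma d^\rho aT=Cc_\gamma$, which is at most $\Delta$ for small $c_\gamma$. By induction,
$$\|h_t\|^2\le6L\Delta\quad(t\le T'),\qquad\sum_{t<T'}\|h_t/\sqrt{D_t}\|^2\le6\Delta/\gamma .$$
In particular $V_{t,i}\le v+12L\Delta+2U_t$, so $D_{t,i}\le C$ at idle times. With $\underline h_j=\min_{t\in I_j}\|h_t\|$, it follows that
$$\sum_{j\text{ good}}\underline h_j^2\le\frac C{\gamma\ell}\le\frac{Cd^\rho}{c_\gamma}.\tag{B.3}$$

*Noise in a block.* Put $y_j=\sqrt a\,\ell^{-1}\sum_{t\in I_j}Y_t$. Jensen's inequality gives $\sum_j(y_j/\sqrt a)^q\le CT/\ell$. Since $y_j\ge\sqrt a$ and $2/q+\rho/q=1$, Young's inequality gives
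$$\sum_jy_j^2(1+\Omega_j)\le a\sum_j\Big(2(y_j/\sqrt a)^q+\Omega_j^{q/\rho}\Big)\le\frac{CaT}\ell\le C.\tag{B.4}$$

*Motion in a block.* Define
$$E_j=\max\{\|h_{j\ell}\|,\|\bar h_{j\ell-1}\|\},\qquad o_j=L\sum_{t\in I_j}\|x_{t+1}-x_t\| .$$
The variable $E_j$ is $\mathscr F_{j\ell-1}$-measurable. For $t\in I_j$, the norms of $h_t$, $h_{t+1}$, and $\bar h_t$ are at most $E_j+o_j$. By Lemma B.2(i),
$$o_j\le\frac{L\gamma\ell}\epsilon(E_j+o_j)+C\gamma\ell d^{\rho/2}y_j .$$
Fix $c_\gamma$ small enough that both coefficients are at most $1/5$. Then $o_j\le(E_j+y_j)/4$, and
$$\max\Big\{E_{j+1},\ \max_{t\in I_j}\|h_t\|\Big\}\le2(E_j+y_j).\tag{B.5}$$
We also have $E_{j+1}\le\underline h_j+o_j+\beta_1^\ell E_j$, with $\beta_1^\ell\le1/4$. On good blocks we use the resulting inequality
$$E_{j+1}^2\le\tfrac12E_j^2+4\underline h_j^2+y_j^2 .$$
On a bad block, choose $i$ such that $\mathcal A_{ij}$ occurs. Iterating (B.5) from $i$ gives
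$$E_{j+1}^2\le2\cdot4^kE_i^2+2k4^k\sum_{u=i}^jy_u^2 .$$
Sum these inequalities and use (B.3), (B.4), and $E_0^2\le2L\Delta$. For a deterministic $\mathcal B=Cd^\rho\ge E_0^2$ and every $n<J$,
$$\sum_{j\le n+1}E_j^2\le\frac{\mathcal B}4+\frac12\sum_{j\le n}E_j^2+2\sum_{i\le n}E_i^2R_i .\tag{B.6}$$

*Closing the estimate.* Let $\chi_i=\mathbf 1\{\sum_{j\le i}E_j^2\le\mathcal B\}$. This indicator is $\mathscr F_{i\ell-1}$-measurable, and $\sum_i\chi_iE_i^2\le\mathcal B$ on every path. By Lemma B.3 and Markov's inequality under the original law,
$$\sum_i\chi_iE_i^2R_i\le\mathcal B/8$$
except with probability $e^{-\lambda}/4$. Intersect with this event as well. If $\chi_n=1$, the right side of (B.6) is at most $\mathcal B$, so $\chi_{n+1}=1$. Hence $\sum_jE_j^2\le\mathcal B$.

Now (B.4) and (B.5) give $\sum_{t<T}\|h_t\|^2\le Cd^\rho\ell$. The total failure probability is at most $\frac12T^{-\rho/6}+\frac12e^{-\lambda}$. ∎

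### B.4 Lower bound for arbitrary tunings

Assume the hypotheses of Proposition B.1. The constants $c,C$ below do not depend on $c_0$ or $\delta_0$. We decrease those two thresholds finitely many times, so we may take both $T/S$ and $\Lambda$ as large as needed.

All examples are scalar, and any other coordinates receive zero gradients. Put
$$G=\min\{\sqrt{L\Delta/2},\,\sigma/2\},\qquad n=\lceil S/G^2\rceil,\qquad\Gamma(k)=\gamma k\min\{1,ak\}.$$
We use $\frac12\min\{1,ak\}\le1-\beta_1^k\le\min\{1,ak\}$, and $\Gamma(k')\le(k'/k)^2\Gamma(k)$ for $k'\ge k$.

For $0<\mu\le G$, define $f_\mu$ by
$$f_\mu(0)=0,\qquad f_\mu'(x)=\max\{-\mu,\min\{\mu,Lx\}\}.$$
A run starts either *at rest*, with $x_0=0$, or *on the slope*, with $x_0=\Delta/\mu$. Both starts satisfy Assumption 1. From the second, $h_t=\mu$ until the iterate has moved left by more than $\Delta/(2\mu)$.

We use the following observation twice:
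$$\text{if }\mathbb P(|h_t|=\mu)\ge c\text{ on }f_\mu\text{ for all }T/2\le t<T,\text{ then }S\ge c\mu^2T/6.\tag{B.7}$$
Indeed, $\mathcal G_T/\mu^2\in[0,1]$ has mean at least $c/3$. It is therefore at least $c/6$ with probability at least $c/6>\delta$.

#### B.4.1 Learning rate, drift, and damping

**Lemma B.4 (Learning rate).** *We have $S\ge c\Lambda$, $S\ge c\sqrt T$, $n\le CS$, $c\le\Gamma(n)\le C\Lambda^2$, and $\gamma a\le CS/T$.*

*Proof.* Start on the slope of $f_G$ and let $\xi_t=\pm G$ with equal probabilities. The first $k=\min\{T,\lfloor\Lambda\rfloor\}$ samples all vanish with probability $2^{-k}>\delta$, so $S>kG^2$. Since $S\le c_0T$, this forces $S>G^2\lfloor\Lambda\rfloor$. In particular $n\le2S/G^2$, and $n/T$ is as small as needed.

With exact gradients, the first $n$ steps move at most $G\Gamma(n)/\epsilon$. Admissibility forces the iterate to leave the slope, so $\Gamma(n)\ge c_1:=\epsilon\Delta/(2G^2)$.

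We next show that, for a constant $c_2>0$,
$$1\le k\le T/2\ \text{ and }\ \Gamma(k)\ge c_1\quad\Longrightarrow\quad S\ge c_2T/k.\tag{B.8}$$
Start at rest on $f_\mu$, with $\mu$ a small constant times $k^{-1/2}$. Let $g_t\in\{-\sigma,\sigma\}$ have conditional mean $h_t$. Its conditional variance lies in $[3\sigma^2/4,\sigma^2]$, and $D_t\le C$ is deterministic. For $t\ge k$,
$$x_t=z-\sum_{s=t-k}^{t-1}\kappa_sg_s,\qquad\kappa_s=\gamma a\sum_{u=s}^{t-1}\frac{\beta_1^{u-s}}{D_u}\ge c\gamma\min\{1,a(t-s)\},$$
where $z$ is $\mathscr F_{t-k-1}$-measurable. Thus $\|\kappa\|\ge c\Gamma(k)/\sqrt k\ge c/\sqrt k$.

Given $\mathscr F_{t-k-1}$, the variable $X=z-\sum_s\kappa_s\xi_s$ has second moment at least $z^2+\frac34\sigma^2\|\kappa\|^2$. By the Azuma–Hoeffding inequality, its fourth moment is at most $C(z^2+\sigma^2\|\kappa\|^2)^2$. Paley–Zygmund, applied to $X^2$, gives $\mathbb P(|X|\ge\sigma\|\kappa\|/2)\ge c$.

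Also $|x_t-X|\le\mu\sqrt k\|\kappa\|\le\sigma\|\kappa\|/4$. If the constant in $\mu$ is small, then $|x_t|\ge\mu/L$ with probability at least $c$. Now (B.7) proves (B.8).

Taking $k=n$ in (B.8) gives $S\ge c_2T/n$, hence $S\ge c\sqrt T$. For $k=\lfloor c_2T/(2S)\rfloor\in[1,n]$, the conclusion of (B.8) is false, so $\Gamma(k)<c_1$. Consequently
$$\Gamma(n)\le c_1(n/k)^2\le C(S^2/T)^2\le C\Lambda^2,\qquad\gamma a\le\Gamma(k)/k\le CS/T.\qquad∎$$

**Lemma B.5 (Drift).** *We have $\min\{a,b\}\le CS/T$.*

*Proof.* Put $\alpha=\min\{a,b\}$. Since $S\ge c$, we may assume $\alpha T\ge4$. Let $A=\sigma/\sqrt\alpha$. Take independent variables $\zeta_t$ equal to $A$ with probability $\alpha/6$, to $-2A$ with probability $\alpha/12$, and to zero otherwise. They have mean zero and variance $\sigma^2/2$. With independent uniform signs $\pi_t$, set
$$\xi_t=\zeta_t+\frac{\sigma\pi_t}{\sqrt2}\,\mathbf 1\{\zeta_t=0\text{ and the latest nonzero }\zeta\text{ is negative}\}.$$
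The indicator is zero before the first nonzero $\zeta$. This noise satisfies Assumption 3. Let $V^0_t,D^0_t$ be the accumulator and denominator driven by $\xi$ alone. They depend only on $\zeta$.

*Mean update under pure noise.* Let superscripts $+$ and $-$ denote these quantities with $\zeta_s$ set to $A$ and to $-2A$, respectively. Averaging over the signs and over $\zeta_s$ gives
$$\mathbb E\frac{\xi_s}{D^0_t}=\frac{\sigma\sqrt\alpha}6\,\mathbb E\Big[\frac1{D_t^+}-\frac1{D_t^-}\Big].$$
The change from $A$ to $-2A$ decreases no $\xi_u^2$, so the integrand is nonnegative.

Suppose $k=t-s$ satisfies $1/(2a)\le k+1\le1/a$. With probability at least $\frac12\cdot\frac34$, we have $V^0_{s-1}\le2(v+\sigma^2)$ and $\zeta_u=0$ for $s<u\le t$. Note that $b\beta_2^k\le\min\{b,1/(k+1)\}\le2\alpha$. On that event,
$$V_t^+\le2v+4\sigma^2,\qquad V_t^--V_t^+=3\sigma^2\frac b\alpha\beta_2^k+\frac{\sigma^2}2(1-\beta_2^k)\ge\frac{\sigma^2}2 .$$
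Hence $\mathbb E[\xi_s/D_t^0]\ge c\sqrt\alpha$. There are at least $1/(4a)$ such ages $k$, and each has weight $a\beta_1^k\ge a/e$. Therefore $X_t^0=\sum_{u<t}N_u/D_u^0$ satisfies
$$\mathbb EX_t^0\ge c\sqrt\alpha\,t\qquad(t\ge T/2\ge2/\alpha).$$

*Second moment.* We can write $X^0_t=\sum_{s<t}\kappa_s\xi_s$, where $\kappa_s\in[0,1/\epsilon]$ depends only on $\zeta$. The sign part has second moment at most $Ct$. The other part is at most $\epsilon^{-1}\sum_{s<t}|\zeta_s|$ in absolute value, and $\mathbb E|\zeta_s|=\sigma\sqrt\alpha/3$. Thus $\mathbb E(X_t^0)^2\le C(t+\alpha t^2)\le C\alpha t^2$.

*Adding the objective.* Start at rest on $f_\mu$ with this noise. Then $|M_u-N_u|\le\mu$, and Minkowski's inequality gives $|D_u-D_u^0|\le\mu$. It follows that
$$\Big|\frac{M_u}{D_u}-\frac{N_u}{D_u^0}\Big|\le\frac\mu\epsilon+\frac{\mu|N_u|}{\epsilon^2}.$$
Since $\mathbb EN_u^2\le\sigma^2$, the variable $-x_t/\gamma$ is within $C\mu t$ of $X_t^0$ in $L^2$.

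Take $\mu$ to be a small constant times $\sqrt\alpha$. Paley–Zygmund gives $\mathbb P(|x_t|\ge c\gamma\sqrt\alpha\,t)\ge c$ for $t\ge T/2$. Because $\gamma T\ge\Gamma(n)\ge c$, this threshold exceeds $\mu/L$ once the constant in $\mu$ is small enough. By (B.7), $S\ge c\alpha T$. ∎

**Lemma B.6 (Damping).** *We have $\max\{a,b\}\,n\ge c$.*

*Proof.* Use $f(x)=Lx^2/2$, $x_0=G/L$, and exact gradients. The run is deterministic, so $\sum_{t<T}h_t^2<S$. Let $H=Kn<T$ for a large integer constant $K$. Suppose $(a+b)H\le c_3$, where $c_3$ is a small constant. The constants below do not depend on $K$.

For $t<H$ we have $v/2\le V_t\le v+G^2$, so $\sum_{t<H}|D_t-D_{t-1}|\le Cb(H+S)\le Cc_3$. Put $z_t=M_t/a$ and $\omega_t=L\gamma a/D_t$. Lemma B.4 gives $c/n^2\le\omega_t\le1$, and
$$z_t=\beta_1z_{t-1}+h_t,\qquad h_{t+1}=h_t-\omega_tz_t .$$
These recursions show that the energy has two expressions:
$$\mathcal E_t:=h_{t+1}^2+\omega_tz_t(h_{t+1}+z_t)=h_t^2+\omega_t\beta_1z_{t-1}(h_t+\beta_1z_{t-1}).$$
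It lies between $1/2$ and $3/2$ times $h_{t+1}^2+\omega_tz_t^2$, and $\mathcal E_0=G^2$. Comparing the second expression at $t$ with the first at $t-1$ gives
$$|\mathcal E_t-\mathcal E_{t-1}|\le C(a+|D_t-D_{t-1}|)\,\mathcal E_{t-1}.$$
For small $c_3$, it follows that $G^2/2\le\mathcal E_t\le2G^2$ for $t<H$. In particular $|h_{t+1}z_t|\le\mathcal E_t/\sqrt{\omega_t}\le Cn$.

Summing the identity $\omega_tz_t^2=h_t^2+\beta_1h_tz_{t-1}-h_{t+1}z_t$ now gives
$$\sum_{t<H}\omega_tz_t^2\le S+Cn(1+aH)\le Cn .$$
Thus $KnG^2/2\le\sum_{t<H}\mathcal E_t\le Cn$, which is false for large $K$. Hence $(a+b)Kn>c_3$. ∎

#### B.4.2 A single outlier

The *outlier oracle* has an integer window $W\ge1$ and a size $A\in[\sigma,\sigma\sqrt We^{\Lambda/4}]$. At each time $t<W$, provided no outlier has yet occurred, it draws $\xi_t=\pm A$ with probability $\sigma^2/(2A^2)$ each. In all other cases $\xi_t=0$. Assumption 3 holds.

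The outlier $-A$ occurs at some time $\tau<W$ with probability at least
$$\tfrac14\min\{1,W\sigma^2/A^2\}\ge\tfrac14e^{-\Lambda/2}>\delta .$$
It therefore contradicts admissibility if $\sum_{t<T}h_t^2\ge S$ on this event.

**Lemma B.7 (Late release and stalls).** *We have (i) $bT\ge c/\Lambda$, (ii) $b\le CS(\Lambda+\log T)/(T\Lambda)$, and (iii) $bn>\Lambda/16$.*

*Proof.* (i) Start at rest on $f_G$. Take $W=\lfloor T/2\rfloor$ and $A=Kn$ for a large constant $K$. This size is allowed because $n\le C\sqrt{T\Lambda}$ and $\Lambda$ is large.

Suppose $bA^2\le1$. Then $D_t\le C_1$, with $C_1$ independent of $K$. For $n\le k<2n$,
$$x_{\tau+k}\ge\frac{\gamma A(1-\beta_1^n)}{C_1}-\frac{G\Gamma(2n)}\epsilon\ge\Big(\frac K{2C_1}-\frac{4G}\epsilon\Big)\Gamma(n)\ge\frac GL$$
when $K$ is large. These $n$ iterates contribute $nG^2\ge S$, a contradiction. Hence $b>(Kn)^{-2}\ge c/(T\Lambda)$.

(ii) Suppose $b\ge KS(\Lambda+\log T)/(T\Lambda)$ for a large constant $K$. Then $b\ge KS/T$, so Lemma B.5 gives $a\le CS/T\le1/2$. Put
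$$k_0=\Big\lceil\frac{\Lambda+\log T}b\Big\rceil,\qquad k_1=k_0+2n\le\frac{T\Lambda}{KS}+3n .$$
Choose $K$ large and then $c_0$ small. The bounds $S\ge c\Lambda$, $S^2\le c_0^2T\Lambda$, and $S\ge c\sqrt T$ then give
$$k_1\le T/2,\qquad ak_1\le\Lambda/16,\qquad k_1\le C\Lambda\sqrt T .$$

Start at rest on $f_G$, with $W=\lfloor T/2\rfloor$ and $A=\sigma\sqrt We^{\Lambda/4}$. For $0\le k\le k_1$ we have $\beta_1^k\ge e^{-\Lambda/8}$. Since $\Lambda$ is large,
$$-M_{\tau+k}\ge a(A\beta_1^k-Gk)\ge ca\sqrt T\,e^{\Lambda/8}.$$
The iterate thus moves right throughout this period. For $k\ge k_0$ we have $bA^2\beta_2^k\le\sigma^2$, so $D_{\tau+k}\le C$. Using $\gamma an^2\ge\Gamma(n)\ge c$, we obtain
$$x_{\tau+k_0+n}\ge c\gamma an\sqrt T\,e^{\Lambda/8}\ge\frac{c\sqrt T\,e^{\Lambda/8}}n\ge\frac{ce^{\Lambda/8}}{\sqrt\Lambda}\ge\frac GL .$$
The $n$ iterates starting from this one have gradient $G$, a contradiction.

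(iii) Part (ii) gives $b\le Cc_0\le1/2$. Suppose $bn\le\Lambda/16$, and set
$$k=\max\{n,\min\{\lceil1/b\rceil,T\}\},\qquad\mu=\sqrt{S/k}\le G .$$
By (i), $c/\Lambda\le bk\le\Lambda/16$, so $\beta_2^k\ge e^{-\Lambda/8}$. By Lemma B.6, either $an\ge c$ or $k\le Cn$. In both cases $\min\{1,ak\}\le C\min\{1,an\}$.

Start on the slope of $f_\mu$, with $W=\lceil k/\Lambda^3\rceil$ and $A=\sigma\sqrt We^{\Lambda/4}$. On the event of a negative outlier, $M_t\le\mu\min\{1,ak\}$ for $t<k$. By Lemma B.4, step $t$ moves left by at most
$$\frac{C\mu\Gamma(n)}{nD_t}\le\frac{C\Lambda^2}{\mu kD_t}.$$
At most $k/\Lambda^3$ steps precede the outlier, and they have $D_t\ge\epsilon$. For $\tau\le t<k$,
$$V_t\ge b\beta_2^kA^2/4\ge c\Lambda^{-4}e^{3\Lambda/8}\ge\Lambda^6 .$$
The total leftward motion is therefore at most $C/(\mu\Lambda)\le\Delta/(2\mu)$. Hence $h_t=\mu$ for all $t<k$. These iterates contribute $k\mu^2=S$, a contradiction. ∎

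Lemmas B.4, B.5, and B.7 prove Proposition B.1.

### B.5 Completion of the proofs

*Proof of Theorem 1.* Take $\delta_0\le1/e$, so that $\Lambda\ge1$.

*Upper bound.* Put $\rho=\max\{1/\theta,\,6\Lambda/\log T\}$, with $\rho=\infty$ when $T=1$.

If $\rho>1/2$, then $\theta<2$ or $\log T<12\Lambda$. In either case (1) has order $\min\{1,\sqrt{\Lambda/T}\}$. The tuning in (F3) attains this order, and it satisfies $b\le a$.

If $\rho\le1/2$, take $r=\max\{1,\sqrt{\rho\Lambda}\}$. Since $(\log T)^3\le9T$,
$$r\le\sqrt{\log T}\le\frac{3\sqrt T}{\log T}\le\frac{\rho\sqrt T}2 .$$
Proposition 1 applies, and its tuning has $b/a=1/\rho\le\theta$. Both $T^{-\rho/6}$ and $e^{-r^2/\rho}$ are at most $\delta$. Finally $r\le\sqrt T$, $d^\rho\le\sqrt d$, and $\Lambda\le\log T/12$ gives
$$r\le1+\sqrt{\Lambda/\theta}+\frac{3\Lambda}{\sqrt{\Lambda+\log T}} .$$

*Lower bound.* Fix a tuning with $b\le\theta a$, and let $S>T\mathcal Q$. The expression (1) is at most $3\min\{1,\sqrt{\Lambda/T}\}$, so we may assume $S\le c_0\min\{T,\sqrt{T\Lambda}\}$. Then (B.1) holds.

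Its first inequality gives $S^2\ge cT$. Its two bounds on $b$ give
$$S^2\ge\frac{cT\Lambda^2}{\Lambda+\log T}.$$
For finite $\theta$, we also have
$$\frac{c\Lambda}S\le b\le\theta\min\{a,b\}\le\frac{C\theta S}T,$$
so $S^2\ge cT\Lambda/\theta$. Combine the three estimates and let $S\downarrow T\mathcal Q$. ∎

*Proof of Corollary 1.* For large $T$, the choice $r=1$, $\rho=\sqrt{6/\log T}$ is allowed in Proposition 1 and has $d^\rho\le2$. Both failure terms equal $\exp(-\sqrt{(\log T)/6})$. This proves the upper bound.

Conversely, a tuning whose failure probability is at most $\delta$ on every instance has $\mathcal Q\le K/\sqrt T$. For large $T$, Theorem 1 rules this out when $\Lambda=K'\sqrt{\log T}$ and $K'$ is a sufficiently large constant. If $b\le\theta a$ with $\theta$ fixed, it already rules this out for a sufficiently large constant $\Lambda$. ∎
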